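\documentclass[9pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\nsp}{\mathrm{Null}}

\title{Statistical Compressive Sensing of Gaussian Signals:\\ A Short Proof by Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short and self-contained proof is given of the main theorem of Yu and Sapiro on \textit{statistical compressive sensing} (SCS): with overwhelming probability, $\mathcal{O}(k)$ Gaussian or Bernoulli measurements and a linear decoder recover a Gaussian signal with an average error within a constant of the best $k$-term error. The proof rests on one observation. If the null space of the sensing matrix contains a long vector that is plausible under the signal model, then translation by this vector turns the points whose norm the matrix preserves into points whose norm it does not, and concentration rules this out. No covering net, singular value estimate or auxiliary decoder is needed. The bound constant is $2$, for both the mean absolute and the mean square error, in place of a constant of order $k^{1/2}$. The failure probability does not depend on the signal dimension, and a decay hypothesis previously checked by simulation is removed. The companion bounds for a \textit{given} sensing matrix follow in a few lines, with smaller constants.
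\end{abstract}

\begin{IEEEkeywords}
Compressive sensing, Gaussian models, instance optimality
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

In compressive sensing (CS), a signal $\bx \in \mathbb{R}^N$ is observed through a matrix $\Phi \in \mathbb{R}^{M \times N}$ (the \textit{encoder}) with $M \ll N$, and a \textit{decoder} $\Delta$ estimates $\bx$ from $\Phi\bx$. Under a sparse signal model, $M = \mathcal{O}(k\log(N/k))$ random measurements and a nonlinear decoder give an error comparable to that of keeping the $k$ largest coefficients~\cite{candes,cohen,donoho}.

The \textit{statistical compressive sensing} (SCS) of Yu and Sapiro~\cite{ys1,ys2} draws $\bx$ from a distribution and measures the average error. Their main theorem says that for Gaussian signals the logarithm disappears. If $k \le c_1 M$ and $\Phi$ satisfies a concentration inequality with tolerance $0<\delta<1$, as Gaussian and Bernoulli matrices do, then with probability at least $1 - 2Ne^{-c_2M}$ the optimal linear decoder satisfies
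\begin{equation}
\label{eqn:ys}
E_{\bx}\|\bx - \Delta\Phi\bx\|_1 \le 2\Big(1 + k^{1/2}\frac{1+\delta}{1-\delta}\Big)\sigma_k(\{\bx\})_1,
\end{equation}
where $\sigma_k(\{\bx\})_1$ is the average error of the best $k$-term linear approximation. The proof, given in~\cite{ys2}, starts from the net argument of~\cite{bddw}. It passes through a linear Restricted Isometry Property (RIP), a null space property and an auxiliary decoder, and it assumes that the average errors of the coordinates decrease, which is verified numerically.

Shorter routes are known from neighboring fields. The mean square error (MSE) of SCS is also the squared Frobenius error of a randomized low-rank approximation, analyzed in~\cite{sarlos,hmt} and sharply in~\cite{ew}. The worst-case error over an ellipsoid is bounded for Gaussian matrices in~\cite{hknpu,gltv}. The common plan of these works is to separate the $k$ leading directions from the others, invert $\Phi$ on the former, and bound its action on the latter. The inversion rests on a further result: a net argument, the moments of an inverse Wishart matrix, or an estimate of a smallest singular value.

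The present paper proves the theorem without splitting $\Phi$ or estimating an inverse. The concentration inequality is averaged over one Gaussian test vector, which is then translated along the null space of $\Phi$. The only tools are Markov's inequality and the formula for the Gaussian density. The argument covers every distribution of $\Phi$ allowed in~\cite{ys1}, and it improves the constant in~\eqref{eqn:ys} to $2$ and the probability to $1 - 2e^{-c_2M}$.

The ingredients have a history. The quantity we control is the radius studied by Hinrichs, Krieg, Novak, Prochno and Ullrich~\cite{hknpu}, whose Theorem~3 gives a bound of the same order for Gaussian matrices; related spectral bounds for more general matrices are in~\cite{cnw}. The translation inequality for symmetric sets is classical, and drives Talagrand's proof of the dual Sudakov inequality~\cite{lt}. Showing that one bad vector forces a bad set of large measure, and then averaging, goes back at least to Szarek's volume ratio argument~\cite{szarek}. Shifted measures also replace nets in the PAC-Bayesian method~\cite{catoni,zhiv}. What we have not found in earlier work is the use of a null vector as the translation, which lets these ideas act directly on the concentration inequality.

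Section~\ref{sec:decoder} computes the error of the optimal decoder. Section~\ref{sec:random} proves the main result, Theorem~\ref{theo:main}. Section~\ref{sec:given} derives from the same computation the two bounds of~\cite{ys1} that hold for a given matrix.

As in~\cite{ys1}, signals are centered and written in their principal component basis: $\bx \sim \mathcal{N}(\bzero,\bS)$, with $\bS = \mathrm{diag}[\lambda_1,\ldots,\lambda_N]$ and $\lambda_1 \ge \cdots \ge \lambda_N > 0$. The concentration hypothesis used below is unaffected by an orthogonal change of basis. A random $\Phi$ is always independent of $\bx$. We fix $1 \le k < N$ and $K = \{1,\ldots,k\}$, and write $\bx_K$ for $\bx$ with the entries outside $K$ set to zero. For $p \in \{1,2\}$, the best $k$-term linear approximation error is
\begin{equation}
\label{eqn:sigma}
\sigma_k(\{\bx\})_p^p = E_{\bx}\|\bx - \bx_K\|_p^p = m_p \sum_{n>k} \lambda_n^{p/2},
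\end{equation}
where $m_1 = \sqrt{2/\pi}$ and $m_2 = 1$ are the absolute moments of a standard Gaussian variable.

\section{Decoding Error of Gaussian SCS}
\label{sec:decoder}

The decoder is the conditional mean, which minimizes both the MSE and the mean absolute error~\cite{kay}:
\begin{equation}
\label{eqn:decoder}
\Delta = \bS\Phi^T(\Phi\bS\Phi^T)^{\dagger} = \bS^{1/2}(\Phi\bS^{1/2})^{\dagger}.
\end{equation}
The pseudo-inverse $\dagger$ allows for matrices with dependent rows. We use only this formula, and not the optimality of $\Delta$. Its error $\eta = \bx - \Delta\Phi\bx$ is governed by one number.

\begin{definition}
The null space radius of $\Phi$ is
\[
r(\Phi) = \max\big\{\|\bv\|_2 : \Phi\bv = \bzero,\ \bv^T\bS^{-1}\bv \le 1\big\}.
\]
\end{definition}

\begin{lemma}
\label{lem:error}
For any fixed $\Phi$, we have $\Phi\eta = \bzero$, and each $\eta[n]$ is a centered Gaussian variable with standard deviation
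\begin{equation}
\label{eqn:sd}
s_n \le \min\big(\lambda_n^{1/2},\, r(\Phi)\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $\bx = \bS^{1/2}\bg$ with $\bg \sim \mathcal{N}(\bzero,\bI)$. By~\eqref{eqn:decoder}, $\eta = \bS^{1/2}\bP\bg$, where $\bP$ is the orthogonal projector onto $\nsp(\Phi\bS^{1/2})$. Hence $\Phi\eta = \bzero$, and $s_n$ is the Euclidean norm of the $n$-th row of $\bS^{1/2}\bP$. This norm equals $\lambda_n^{1/2}\|\bP\be_n\|_2 \le \lambda_n^{1/2}$, with $\be_n$ the $n$-th canonical vector. It is also at most the operator norm of $\bS^{1/2}\bP$, which is $r(\Phi)$ by the substitution $\bv = \bS^{1/2}\bz$.
\end{proof}

In particular, for $p \in \{1,2\}$ and any $\Phi$,
\begin{equation}
\label{eqn:tail}
E_{\bx}\|\eta_{K^C}\|_p^p = m_p\sum_{n>k}s_n^p \le \sigma_k(\{\bx\})_p^p.
\end{equation}
Only the first $k$ entries of the error remain to be bounded.

\section{Performance Bounds with Random Matrices}
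\label{sec:random}

This section shows that a small null space radius gives the desired performance, and that concentration makes the radius small.

\subsection{From Null Space Radius to Instance Optimality}

\begin{definition}[\cite{ys1}]
The pair $(\Phi,\Delta)$ is instance optimal in expectation of order $k$, with constant $C_0$, in $l_1$ $(p=1)$ or in MSE $(p=2)$, if
\begin{equation}
\label{eqn:io}
E_{\bx}\|\bx - \Delta\Phi\bx\|_p^p \le C_0\,\sigma_k(\{\bx\})_p^p.
\end{equation}
\end{definition}

The radius we need is
\begin{equation}
\label{eqn:tk}
t_k = \min_{p\in\{1,2\}} \Big(\frac1k\sum_{n>k}\lambda_n^{p/2}\Big)^{1/p}.
\end{equation}

\begin{prop}
\label{prop:io}
If $r(\Phi) \le t_k$, then~\eqref{eqn:io} holds with $C_0 = 2$ for both $p=1$ and $p=2$.
\end{prop}

\begin{proof}
By~\eqref{eqn:sd} and~\eqref{eqn:tk}, $E_{\bx}\|\eta_K\|_p^p \le m_p k t_k^p \le \sigma_k(\{\bx\})_p^p$. Add~\eqref{eqn:tail}.
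\end{proof}

\subsection{From Concentration to Null Space Radius}

\begin{definition}
Fix $0<\delta<1$. A matrix $\Phi$ distorts $\bu \in \mathbb{R}^N$ if
\[
(1-\delta)\|\bu\|_2 \le \|\Phi\bu\|_2 \le (1+\delta)\|\bu\|_2
\]
fails. A random $M \times N$ matrix is concentrated, with constants $\delta$ and $c_0>0$, if
\begin{equation}
\label{eqn:conc}
\Pr(\Phi \text{ distorts } \bu) \le 2e^{-c_0M}, \quad \forall\, \bu \in \mathbb{R}^N.
\end{equation}
\end{definition}

The concentration inequality assumed in~\cite{bddw,ys1} bounds the probability that $\|\Phi\bu\|_2^2$ deviates from $\|\bu\|_2^2$ by a fraction $\delta/2$. It implies~\eqref{eqn:conc}. The next theorem is the heart of the proof.

\begin{theorem}
\label{theo:radius}
Let $\Phi$ satisfy~\eqref{eqn:conc}. For $t>0$, put
\[
d(t) = \sum_{n=1}^N \min\Big(1,\frac{\lambda_n}{t^2}\Big), \qquad L = \frac{8\,d(t)}{(1-\delta)^2}.
\]
Then $\Pr(r(\Phi) > t) \le 8e^{L - c_0M}$.
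\end{theorem}

\begin{proof}
Let $\gamma = \mathcal{N}(\bzero,\bT)$ with $\bT = \mathrm{diag}[\min(\lambda_n,t^2)]$, and let $R^2 = 2\,\mathrm{Tr}(\bT) = 2t^2d(t)$. Denote by $B$ the set of vectors distorted by $\Phi$, and by $A$ the set of undistorted vectors with $\|\bu\|_2 < R$. Markov's inequality gives $\gamma(\|\bu\|_2 < R) \ge 1/2$, so
\begin{equation}
\label{eqn:half}
\gamma(A) + \gamma(B) \ge 1/2.
\end{equation}

Suppose that $r(\Phi) > t$. Then $\nsp(\Phi)$ contains a unit vector $\bv$ with $\bv^T\bS^{-1}\bv \le t^{-2}$. Put $\bw = 2R\bv/(1-\delta)$. For $\bu \in A$,
\begin{align*}
\|\Phi(\bu+\bw)\|_2 &= \|\Phi\bu\|_2 < (1+\delta)R \\
&= (1-\delta)(\|\bw\|_2 - R) \le (1-\delta)\|\bu+\bw\|_2.
\end{align*}
Thus $A + \bw \subset B$.

Since $\bT^{-1} \preceq \bS^{-1} + t^{-2}\bI$, we have $\bv^T\bT^{-1}\bv \le 2t^{-2}$, and hence $\frac12\bw^T\bT^{-1}\bw \le L$. Expanding the Gaussian density at $\bu+\bw$ and using $A = -A$,
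\begin{align*}
\gamma(B) \ge \gamma(A+\bw)
&= e^{-\frac12\bw^T\bT^{-1}\bw}\int_A \cosh(\bu^T\bT^{-1}\bw)\,d\gamma(\bu) \\
&\ge e^{-L}\gamma(A).
\end{align*}
With~\eqref{eqn:half}, this shows that $r(\Phi) > t$ implies $\gamma(B) \ge e^{-L}/4$.

The measure $\gamma$ does not depend on $\Phi$, so integrating~\eqref{eqn:conc} against it gives $E_\Phi\,\gamma(B) \le 2e^{-c_0M}$. Markov's inequality concludes the proof.
\end{proof}

The quantity $d(t)$ takes the place of the dimension in a net argument. Each direction with variance above $t^2$ counts once, however large its variance, and the other directions count fractionally. The leading and trailing directions are therefore handled together, and $N$ does not enter the bound.

\subsection{From Random Matrices to Concentration}

It is known that the two standard ensembles are concentrated~\cite{achlioptas}. We include the usual exponential moment calculation for completeness.

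\begin{prop}
\label{prop:conc}
If the entries of $\sqrt{M}\,\Phi$ are independent standard Gaussian variables, or independent uniform signs, then~\eqref{eqn:conc} holds with $\delta = 1/2$ and $c_0 = 1/10$.
\end{prop}

\begin{proof}
For a unit vector $\bu$, $M\|\Phi\bu\|_2^2$ is a sum of $M$ independent copies of $Z^2$, where $EZ^2 = 1$, $EZ^4 \le 3$ and $Ee^{sZ} \le e^{s^2/2}$ for all real $s$. With $h$ an independent standard Gaussian variable,
\[
Ee^{Z^2/4} = Ee^{hZ/\sqrt2} \le Ee^{h^2/4} = \sqrt2.
\]
From $e^{-z} \le 1 - z + z^2/2$ for $z \ge 0$, we get $Ee^{-Z^2/4} \le 27/32$. By Markov's inequality,
\begin{align*}
\Pr(\|\Phi\bu\|_2^2 > 9/4) &\le \big(\sqrt2\,e^{-9/16}\big)^M \le e^{-M/10},\\
\Pr(\|\Phi\bu\|_2^2 < 1/4) &\le \big(\tfrac{27}{32}\,e^{1/16}\big)^M \le e^{-M/10}. \qedhere
\end{align*}
\end{proof}

Proposition~\ref{prop:io} and Theorem~\ref{theo:radius} now give the main result.

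\begin{theorem}
\label{theo:main}
Let $\bx \sim \mathcal{N}(\bzero,\bS)$, let $\Delta$ be the decoder~\eqref{eqn:decoder}, and let $\Phi$ satisfy~\eqref{eqn:conc}, for example a Gaussian or Bernoulli matrix. Put $c_1 = c_0(1-\delta)^2/36$ and $c_2 = c_0/2$. If $k \le c_1M$, then with probability at least $1 - 2e^{-c_2M}$ over $\Phi$,
\begin{align*}
E_{\bx}\|\bx - \Delta\Phi\bx\|_1 &\le 2\,\sigma_k(\{\bx\})_1,\\
E_{\bx}\|\bx - \Delta\Phi\bx\|_2^2 &\le 2\,\sigma_k(\{\bx\})_2^2.
\end{align*}
\end{theorem}

\begin{proof}
Let $p$ attain the minimum in~\eqref{eqn:tk}. Since $\min(1,z^2) \le z^p$ for $z \ge 0$,
\[
d(t_k) \le k + t_k^{-p}\sum_{n>k}\lambda_n^{p/2} = 2k.
\]
By Theorem~\ref{theo:radius} and $4 \le e^{2k}$, the probability that $r(\Phi) > t_k$ is at most
\[
8e^{16k/(1-\delta)^2 - c_0M} \le 2e^{18k/(1-\delta)^2 - c_0M} \le 2e^{-c_2M}.
\]
Outside this event, Proposition~\ref{prop:io} applies.
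\end{proof}

Theorem~\ref{theo:main} contains~\eqref{eqn:ys}, with a constant that no longer grows with $k$. Replacing $1/k$ by $\epsilon/k$ in~\eqref{eqn:tk} gives $d(t_k) \le (1+1/\epsilon)k$, so the same proof yields $C_0 = 1+\epsilon$ with $\mathcal{O}(k/\epsilon)$ measurements, for $0<\epsilon\le1$. The constant $c_1$, left unspecified in~\cite{ys1}, has not been optimized. For Gaussian matrices and the MSE, the Wishart calculations of~\cite{hmt,ew} give much better numerical values.

If a new matrix is drawn for each signal, the bounds can be averaged over the matrices in the event of Theorem~\ref{theo:main}. For Bernoulli matrices the exceptional event cannot be dropped. Take $k = 2$ and $\lambda_1 = \lambda_2 = 1$. With probability $2^{-M}$ the first two columns coincide, and $\bx[1]-\bx[2]$ is then independent of the measurements, however small the other eigenvalues are.

\section{Performance Bounds with a Given Matrix}
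\label{sec:given}

This section recovers the two bounds of~\cite{ys1} whose constants are read from the matrix itself. As in the original arguments~\cite{ys2}, the starting point is the identity
\begin{equation}
\label{eqn:null}
\Phi\eta_K = -\Phi\eta_{K^C},
\end{equation}
which restates $\Phi\eta = \bzero$. Inequality~\eqref{eqn:tail} then leads straight to instance optimality, with no auxiliary decoder. Here $E$ denotes expectation over $\bx$, and also over $\Phi$ if it is random; \eqref{eqn:tail} holds for $E$ by averaging.

The linear RIP of order $2k$ in~\cite{ys1} requires that $\Phi$ distort no vector supported in one of the consecutive blocks of $2k$ indices. It implies the hypothesis of the next theorem.

\begin{theorem}
\label{theo:rip}
Suppose that $\|\Phi\bu\|_2 \ge (1-\delta)\|\bu\|_2$ for all $\bu$ supported in $K$, and that the columns of $\Phi$ have norm at most $1+\delta$. Then
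\[
E\|\bx - \Delta\Phi\bx\|_1 \le \Big(1 + k^{1/2}\frac{1+\delta}{1-\delta}\Big)\sigma_k(\{\bx\})_1.
\]
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality, \eqref{eqn:null} and the triangle inequality,
\[
\|\eta_K\|_1 \le \frac{k^{1/2}}{1-\delta}\|\Phi\eta_{K^C}\|_2 \le k^{1/2}\frac{1+\delta}{1-\delta}\|\eta_{K^C}\|_1.
\]
Add $\|\eta_{K^C}\|_1$, take expectations, and apply~\eqref{eqn:tail}.
\end{proof}

This is half the constant in~\eqref{eqn:ys}, and no decay of $E|\eta[n]|$ is assumed. The last result concerns an arbitrary matrix and its constants of \textit{RIP in expectation}~\cite{ys1}.

\begin{theorem}
\label{theo:any}
Let $\Phi$ be any sensing matrix, fixed or random, and let $a_K > 0$ and $b_K \ge 0$ satisfy
\[
E\|\Phi\eta_K\|_2^2 = a_K E\|\eta_K\|_2^2, \quad
E\|\Phi\eta_{K^C}\|_2^2 = b_K E\|\eta_{K^C}\|_2^2.
\]
Then $E\|\bx - \Delta\Phi\bx\|_2^2 \le (1 + b_K/a_K)\,\sigma_k(\{\bx\})_2^2$.
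\end{theorem}

\begin{proof}
By~\eqref{eqn:null}, $a_KE\|\eta_K\|_2^2 = b_KE\|\eta_{K^C}\|_2^2$. Hence $E\|\eta\|_2^2 = (1+b_K/a_K)E\|\eta_{K^C}\|_2^2$, and~\eqref{eqn:tail} applies.
\end{proof}

The corresponding constant in~\cite{ys1} is $4(1+b_K/a_K)$.

\end{document}
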